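# Identifiable Mixtures of Product Distributions Can Require Doubly Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct identifiable mixtures of $k$ product distributions on $O(\log k)$ bits whose identification to constant accuracy takes $2^{2^{\Omega(k/\log k)}}$ samples. All bits are $\zeta$-separated with $\zeta=1/\mathrm{poly}(k)$, and all mixture weights are $\Theta(1/k)$. More generally, with $n$ separated bits, $400\lg k\le n\le k/10$, an error $\varepsilon$ in the multilinear moments can leave an uncertainty $\varepsilon^{1/D}$ in the parameters, where $D=2^{\Omega(k/n)}$. Thus the $\Omega(k)$ separated bits assumed by Gordon, Mazaheri, Rabani, and Schulman (COLT 2021), and in subsequent work, cannot be traded for a promise of identifiability. Previous lower bounds were singly exponential. For $n=\Theta(\log k)$ and rational parameters, our value of $\log D$ is optimal up to polylogarithmic factors.

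## 1 Introduction

This paper gives a doubly exponential lower bound for source identification of mixtures of binary product distributions. For each $n$ between $400\lg k$ and $k/10$ we exhibit an identifiable source with $k$ components and $n$ observable bits, all of them $k^{-12}$-separated (definitions below). For every $\eta\le 1/40$, a second identifiable source lies at distance $\eta$ from it in parameters, but within $\eta^D$ of it in statistics, where $D=2^{\Omega(k/n)}$. Identification to accuracy better than $\eta/2$ therefore takes $\Omega(\eta^{-D})$ samples.

In this problem a hidden variable $H$ takes $k$ values, and the bits $X_1,\dots,X_n$ are independent given $H$. A bit is *$\zeta$-separated* if its $k$ conditional probabilities differ pairwise by at least $\zeta$. *Learning* asks for any model that approximates the distribution of the bits. It is always possible, in time exponential in a polynomial of $k$ [FOS08, CM19]. *Identification* asks for the parameters themselves, so it makes sense only when the distribution determines them.

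Tahmasebi, Motahari, and Maddah-Ali [TMM18] proved that $2k-1$ separated bits guarantee identifiability. Gordon, Mazaheri, Rabani, and Schulman [GMRS21] made this quantitative. Given $3k-3$ bits that are $\zeta$-separated, they recover the source with error $\zeta^{-O(k^2\log k)}\varepsilon$ from moments with small error $\varepsilon$. (We suppress the dependence on the weights here.) Gordon, Jahn, Mazaheri, Rabani, and Schulman [GJMRS24] reduced the factor to $\zeta^{-O(k)}$, using $2k-1$ bits. They also proved a sample lower bound of $(k\zeta)^{-\Omega(k)}/\eta$, extending the $2^{\Omega(k)}$ bound of [RSS14].

The usual reason for assuming so many separated bits is that with fewer, some sources are not identifiable. But those sources are exceptional: a generic source is identifiable from $2\lceil\lg k\rceil+1$ bits [AMR09]. Moreover, [GMRS21] point out that by compactness, sufficiently accurate learning identifies *every* identifiable source. One may therefore hope that their guarantee extends to separated sources with few bits, provided that the source is identifiable.

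We show that it does not, and we determine roughly how much accuracy the compactness argument needs. With $k/10$ separated bits, the parameter error already need not be linear in $\varepsilon$. With $o(k/\log k)$ bits, the exponent $D$ can be superpolynomial in $k$. With $\Theta(\log k)$ bits, it can be $2^{\Omega(k/\log k)}$, and for rational parameters it never exceeds $2^{O(k\log k\log\log k)}$. We leave open the range $k/10<n<2k-1$, and our upper and lower bounds are far apart when $n$ is polynomial in $k$.

The order of quantifiers matters. One can make the *constant* in an error bound arbitrarily bad by moving toward a non-identifiable source, at the price of ever longer parameters. Our source is fixed, has a description of polynomial length, and has a bad *exponent* at all scales $\eta$. Slow rates caused by degenerate parameters are well known in statistics, for instance the rate $N^{-1/(4k-2)}$ from $N$ samples of a univariate mixture [HK18], and the singularity levels of [HN19]. We know of no earlier example for product distributions with an exponent superpolynomial in $k$.

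The idea of the construction is to make the decompositions of a distribution simulate an arithmetic circuit. A *wire* consists of $n$ components placed next to a curve of product distributions. Each can move in one bit, and they can move together so that the net effect is felt only at the two ends of the curve. A *gate* is one component that absorbs the effects of up to three wires. It must remain a product distribution, and this forces an equation such as $\xi_3=\xi_1\xi_2$. The circuit squares its input repeatedly, and only its output is visible in the statistics. Most of the work is to prove that no other decompositions exist.

Several ingredients have precedents. Repeated squaring is the classical source of doubly exponential bounds in real algebraic geometry (see [JPT13, Example 13]). Polynomial systems were encoded in decompositions of three-way tensors by Schaefer and Štefankovič [SŠ18] and Shitov [Shi16]. Freeing a coefficient by means of a rank-one term with a private direction is a device from such reductions; see [Hås90], and Derksen's construction as used in [Shi16]. Those tensors have large alphabets and highly non-separated factors. Our wires rest on the finite difference identity behind the standard non-identifiable binomial mixtures. What is new is a rigid encoding that uses only a few observables, all binary and all separated.

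## 2 Preliminaries and main theorem

**Notation.** A source $\mathcal M=(\pi,\mathbf m)$ has weights $\pi_j=\Pr[H=j]$ and entries $\mathbf m_{ij}=\Pr[X_i=1\mid H=j]$. We write $\operatorname{dist}(\mathcal M,\mathcal M')$ for the $\ell_\infty$ distance between the parameters, minimized over relabelings of the $k$ components. We write $d_{\rm TV}(\mathcal M,\mathcal M')$ for the total variation distance between the two distributions on $\{0,1\}^n$. The source $\mathcal M$ is *identifiable* if $d_{\rm TV}(\mathcal M,\mathcal M')=0$ implies $\operatorname{dist}(\mathcal M,\mathcal M')=0$ for every $k$-component source $\mathcal M'$.

**The multilinear moments.** Each moment $\mathbb E\prod_{i\in A}X_i$ is the probability of an event. So the moments of two sources differ by at most $d_{\rm TV}$.

**Sources as tensors.** A *product tensor* is a tensor $\bigotimes_i y_i$ with nonzero factors $y_i=(y_i(0),y_i(1))\in\mathbb R^2$. The *mass* $|y|$ of a vector or tensor is the sum of its entries. A list of $k$ product tensors $p_j=\bigotimes_i y_{ij}$ with positive factors defines a source, with $\mathbf m_{ij}=y_{ij}(1)/|y_{ij}|$ and $\pi_j$ proportional to $|p_j|$. Its distribution is $P/|P|$, where $P=\sum_jp_j$. If this is, up to order, the only way to write $P$ as a sum of at most $k$ real product tensors, then the source is identifiable.

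**Main theorem.**

**Theorem 1.**

*(i) Let $400\lg k\le n\le k/10$ and $D=2^{\lfloor k/(5n)\rfloor-1}+1$. There is an identifiable source $\mathcal M$ with $k$ components on $n$ bits in which every bit is $k^{-12}$-separated, every weight lies in $[1/(9k),9/k]$, and every $\mathbf m_{ij}$ is a fraction in $[0.49,0.76]$ with denominator at most $k^6$. For every $0<\eta\le1/40$ there is an identifiable source $\mathcal M'$ with*
$$\operatorname{dist}(\mathcal M,\mathcal M')=\eta,\qquad d_{\rm TV}(\mathcal M,\mathcal M')\le\eta^D .$$

*(ii) Any estimator that, on each of these two sources, has error less than $\eta/2$ with probability at least $2/3$, uses at least $\eta^{-D}/3$ samples. No algorithm can guarantee this error from moments of additive accuracy $\eta^D$.*

*(iii) Conversely, let $n\ge2$ and $0<\eta\le1$, and let $\mathcal M$ be any identifiable source whose parameters are integer multiples of $1/Q$, for a positive integer $Q$. Then $\operatorname{dist}(\mathcal M,\mathcal M')\ge\eta$ implies*
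$$d_{\rm TV}(\mathcal M,\mathcal M')\ge\Big(\frac{\eta}{2Q}\Big)^{2^{O(nk\log n)}}.$$

For $\eta\le k^{-12}/4$, the source $\mathcal M'$ in (i) retains half the separation and half the minimum weight guaranteed for $\mathcal M$. So promising these properties to the algorithm does not help.

The source $\mathcal M$ in (i) has $Q=2^{\mathrm{poly}(k)}$. Among identifiable sources with such $Q$ and $n=\lceil400\lg k\rceil$, the statistical accuracy needed to determine the parameters to within $1/40$ is therefore $2^{-2^{\tilde\Theta(k)}}$ in the worst case.

## 3 Construction

**Further definitions.** Let $n\ge22$. Split the bits into *halves* $S$ and $T$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. In each half, call three bits *active* and the others *address bits*. The active bits of $S$ are also called *gate bits*. For a product tensor $p$ with specified factors, $p^B$ is the product of its factors in the set of bits $B$.

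Let $G=(V,E)$ be a simple graph of maximum degree at most $3$, with isolated vertices allowed, and put $k=|V|+n|E|$. Orient the edges arbitrarily. Let $\delta_v$ be the standard basis vectors of $\mathbb R^V$. For $e=vw$, let $Z_e$ be the span of $\delta_v$ and $\delta_w$. Let $Z$ be the union of these planes and all the coordinate axes.

**Strategy.** We place one component at each vertex and $n$ components along each edge. Every component $j$ has an *address* $z_j\in Z$, which determines its factors in the address bits. All motion takes place in the active bits.

### 3.1 Wires

A *configuration* consists of the following data. For each vertex $v$ and each non-gate bit $i$, there is a vector $y_{v,i}\in\mathbb R^2$. For each vertex $v$ there are also product tensors on the three gate bits: a *base* $h_v$, and a *port* $g_{e,v}$ for each edge $e\ni v$. Finally, there is a vector $q_{e,r}\in\mathbb R^2$ for each edge $e$ and each $1\le r\le n$.

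Let $y_{e,v,i}$ be the $i$th factor of $g_{e,v}$ if $i$ is a gate bit, and $y_{v,i}$ otherwise. For $e=vw$ define
$$\gamma_{e,i}(z)=z_v\,y_{e,v,i}+z_w\,y_{e,w,i},\qquad \gamma_e(z)=\bigotimes_{i=1}^n\gamma_{e,i}(z).$$
For $0\le r\le n+1$ put
$$z_{e,r}=\Big(1-\frac r{n+1}\Big)\delta_v+\frac r{n+1}\delta_w,\qquad\kappa_r=(-1)^r\binom{n+1}r.$$
The entries of $\gamma_e(z_{e,r})$ are polynomials of degree at most $n$ in $r$, so
$$\sum_{r=0}^{n+1}\kappa_r\,\gamma_e(z_{e,r})=0.\tag{1}$$

The $k$ components are as follows.

- The *vertex component* $v$ has address $\delta_v$ and equals $p_v=h_v\otimes\bigotimes_{i\text{ non-gate}}y_{v,i}$.
- The *wire component* $j=(e,r)$, for $1\le r\le n$, has address $z_{e,r}$. The tensor $p_j$ is obtained from $\gamma_e(z_{e,r})$ by replacing the factor in one bit, its *displaced bit*, with $q_j$. For $r\le|T|-1$ the displaced bit cycles through the active bits of $S$. For the remaining $|S|+1$ values of $r$ it cycles through the active bits of $T$.

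Now assign values $x\in\mathbb R^E$ to the edges, and set
$$p_j(x)=p_j+\sum_{(e,r):\ z_{e,r}=z_j}\kappa_r\,x_e\,\gamma_e(z_j).\tag{2}$$
By (1), the sum $\sum_jp_j(x)$ does not depend on $x$.

In a wire component, (2) changes only the displaced factor, which becomes $q_j+\kappa_rx_e\gamma_{e,i}(z_j)$. In a vertex component it changes only the base, which becomes
$$h_v(x)=h_v+\sum_{e\ni v}\xi_{e,v}\,g_{e,v}.$$
Here the *port value* $\xi_{e,v}$ is $x_e$ at the tail of $e$, and $(-1)^{n+1}x_e$ at its head. We say that $x$ *satisfies* $v$ if $h_v(x)$ is a product tensor.

We need some nondegeneracy. For a nonempty set $B$ of address bits, put
$$\Phi_B(z)=\bigotimes_{i\in B}F_iz,\qquad F_iz=\sum_{v}z_v\,y_{v,i}.$$
Call $B$ *complete* if every form (homogeneous polynomial) of degree $|B|$ on $\mathbb R^V$ agrees on $Z$ with a linear function of $\Phi_B(z)$. A configuration is *admissible* if:

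- **(A1)** $y_{e,v,i}$ and $y_{e,w,i}$ are linearly independent, for every edge $e=vw$ and every bit $i$;
- **(A2)** each $q_j$ and the factor it replaces are linearly independent;
- **(A3)** at each vertex, the base and the ports are linearly independent;
- **(A4)** the address bits of each half can be partitioned into two complete sets.

### 3.2 Gates

At each vertex $v$ choose a basis $\mathsf a_v,\mathsf b_v$ of $\mathbb R^2$, and put $\mathsf c_v=\mathsf a_v+\mathsf b_v$. We drop the subscript and write $\mathsf{bca}$ for $\mathsf b\otimes\mathsf c\otimes\mathsf a$, and so on. Every base is $\mathsf{aaa}$. An isolated vertex has no ports. Every other vertex is one of the following gates, whose port values we call $\xi_1,\xi_2,\dots$ in order.

| Gate | Ports | Satisfied if and only if |
|---|---|---|
| negation | $\mathsf{bca},\ \mathsf{bba}$ | $\xi_1=-\xi_2$ |
| copy | $\mathsf{bca},\ \mathsf{bbc},\ \mathsf{bbb}$ | $\xi_1=-\xi_2=\xi_3$ |
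| multiplication | $\mathsf{baa},\ \mathsf{aba},\ \mathsf{bba}$ | $\xi_1\xi_2=\xi_3$ |
| output | $\mathsf{baa},\ \mathsf{aba}$ | $\xi_1\xi_2=0$ |

To verify the last column, note that at a copy gate
$$h_v(x)=\mathsf a\otimes\mathsf{aa}+\mathsf b\otimes\big(\xi_1\mathsf{aa}+(\xi_1+\xi_2)\mathsf{ba}+(\xi_2+\xi_3)\mathsf{bb}\big).$$
This is a product exactly when the bracket is a multiple of $\mathsf{aa}$, and it then equals $(\mathsf a+\xi_1\mathsf b)\otimes\mathsf{aa}$. Negation is the same without the $\mathsf{bb}$ term.

At a multiplication gate, $h_v(x)$ is the matrix $\begin{pmatrix}1&\xi_2\\ \xi_1&\xi_3\end{pmatrix}$ in the basis $\mathsf a,\mathsf b$, tensored with $\mathsf a$. This is a product exactly when the determinant vanishes, and it then equals $(\mathsf a+\xi_1\mathsf b)\otimes(\mathsf a+\xi_2\mathsf b)\otimes\mathsf a$. The output gate is the case $\xi_3=0$.

In each gate the ports are linearly independent and have no $\mathsf{aaa}$ term, so (A3) holds.

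### 3.3 The circuit

Let $n,k$ be as in Theorem 1(i), and put $L=\lfloor k/(5n)\rfloor-1\ge1$. Then $D=2^L+1$ is odd.

Take negation gates $\mathsf N_0,\dots,\mathsf N_L$, copy gates $\mathsf C_1,\dots,\mathsf C_L$, multiplication gates $\mathsf M_1,\dots,\mathsf M_L$, and an output gate $\mathsf O$. The edges are $e_0=\mathsf N_0\mathsf C_1$, the edge $\mathsf N_0\mathsf O$, and, for $1\le l\le L$,
$$\mathsf C_l\mathsf N_l,\quad\mathsf N_l\mathsf M_l,\quad\mathsf C_l\mathsf M_l,\quad\mathsf M_l\mathsf C_{l+1}.$$
Here $\mathsf C_{L+1}$ means $\mathsf O$, and the last of these four edges uses the third port of $\mathsf M_l$. So far there are $n(4L+2)+3L+2\le5n(L+1)\le k$ components. Add isolated vertices to reach exactly $k$.

**Lemma 2.** *For each real $\theta$, exactly one assignment $x(\theta)$ has $x_{e_0}=\theta$ and satisfies every vertex other than $\mathsf O$. Each of its entries is, up to sign, a positive power of $\theta$. Its port values at $\mathsf O$ have product $\pm\theta^D$, with a sign independent of $\theta$.*

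*Proof.* Follow the table from $\mathsf N_0$. The edge $\mathsf N_0\mathsf O$ carries $\pm\theta$. Inductively, the three edges of the triangle $\mathsf C_l\mathsf N_l\mathsf M_l$ carry $\pm\theta^{2^{l-1}}$, and $\mathsf M_l\mathsf C_{l+1}$ carries $\pm\theta^{2^l}$. Each gate equation determines one new edge value, with a fixed sign. ∎

### 3.4 Choosing the vectors

Let $r^*=\lfloor(n+1)/2\rfloor$ and $j^*=(e_0,r^*)$. The free vectors of the construction are the $y_{v,i}$, $\mathsf a_v$, $\mathsf b_v$ and $q_j$. We take $q_{j^*}$ to be $(\frac14,\frac34)$ plus an offset, and every other free vector to be $(\frac12,\frac12)$ plus an offset. Each coordinate of each offset has the form $t/(100nk^3)$ with $t\in\{1,\dots,k^3\}$.

**Lemma 3.** *The offsets can be chosen so that the configuration is admissible, and its source $\mathcal M$ obeys the bounds on separation, weights and entries in Theorem 1(i). The entry defined by $q_{j^*}$ lies in $[0.74,0.76]$, and all other entries lie in $[0.49,0.51]$.*

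*Proof.* Regard the coordinates of the free vectors as variables. Split the address bits of each half into two sets, each of size at least $80(\lceil\lg k\rceil+1)$. This is possible because $n\ge400\lg k$ and $\lg k\ge11$.

Completeness of a set $B$ means that the entries of $\Phi_B$ span a given space of dimension $|V|+(|B|-1)|E|\le k$. By Lemma 12 in the appendix, this holds for some values of the variables. It is therefore implied by the nonvanishing of a minor that is a nonzero polynomial of degree at most $k|B|$.

In a fixed bit, the factor of each component is a combination of free vectors with constant coefficients. No two of these combinations are proportional. Indeed, a displaced factor is a free vector used nowhere else. Any other factor involves vectors from exactly those vertices that support its address, and on a given edge the ratio of the coefficients determines $r$. Hence the determinant of any two factors in the same bit is a nonzero quadratic.

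Conditions (A1) and (A2), and the independence of $\mathsf a_v,\mathsf b_v$, are given by at most $3k$ more nonzero quadratics. The product of all these polynomials has degree at most $nk^2+6k<k^3$. So it is nonzero somewhere on our grid, which has $k^3$ values in each coordinate.

Every factor has mass at most $3$, and its coordinates are multiples of $1/(100n(n+1)k^3)$. Thus each $\mathbf m_{ij}$ has denominator at most $k^6$, and distinct entries differ by at least $k^{-12}$. The ranges of the entries hold because every factor other than $q_{j^*}$ is a nonnegative combination of vectors within $1/(100n)$ of $(\frac12,\frac12)$ in each coordinate.

Finally, every factor has mass at least $1$. Its mass is at most $1+1/(50n)$ in a non-gate bit, and at most twice that in a gate bit. Hence $1\le|p_j|\le8e^{1/50}<9$, which gives the bounds on the weights. ∎

The same formulas show that the parameters of $\mathcal M$ have a common denominator $Q=2^{O(nk\log k)}$.

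## 4 Analyzing the construction

The analysis rests on the following theorem, proved in Section 5.

**Theorem 4.** *In an admissible configuration, the $k$ tensors $p_j^S$ are linearly independent, and so are the $k$ tensors $p_j^T$. Every decomposition of $\sum_jp_j$ into at most $k$ real product tensors is, up to order, the list $(p_j(x))_j$ for some $x$ that satisfies all vertices.*

### 4.1 A curve of identifiable sources

For $0\le s\le1/8$, put $\theta=-s/\kappa_{r^*}$ and $x=x(\theta)$. Let $\xi_1(\theta),\xi_2(\theta)$ be the port values at $\mathsf O$. Define $p'_j=p_j(x)$ for $j\ne\mathsf O$. Let $p'_{\mathsf O}$ be the vertex component with base
$$h'_{\mathsf O}=h_{\mathsf O}(x)+\xi_1(\theta)\xi_2(\theta)\,\mathsf{bba}=(\mathsf a+\xi_1(\theta)\mathsf b)\otimes(\mathsf a+\xi_2(\theta)\mathsf b)\otimes\mathsf a.$$

**Lemma 5.** *The tensors $p'_j$ define an identifiable source $\mathcal M_s$, and $\mathcal M_0=\mathcal M$.*

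*Proof.* Each $p'_j$ is a product tensor. Since $|\theta|\le1$ and $|\kappa_r|\le|\kappa_{r^*}|$, Lemma 2 gives $|\kappa_rx_e|\le s$ for all $e$ and $r$. So each coordinate of each factor has changed by at most $1.1s<1/4$, and remains positive.

The $p'_j$ are the components of a configuration with the same ports and vectors $y_{v,i}$, but with new bases $h'_v$ and new displaced factors. This configuration is admissible. Condition (A2) persists because $q_j$ has changed by a multiple of the factor it replaces. Condition (A3) persists because every base still has coefficient $1$ on $\mathsf{aaa}$.

Suppose that $x'$ satisfies all vertices of the new configuration. For $v\ne\mathsf O$ we have $h'_v(x')=h_v(x+x')$. By Lemma 2, $x+x'=x(\theta')$ for some $\theta'$. Then
$$h'_{\mathsf O}(x')=\mathsf{aaa}+\xi_1(\theta')\,\mathsf{baa}+\xi_2(\theta')\,\mathsf{aba}+\xi_1(\theta)\xi_2(\theta)\,\mathsf{bba},$$
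which is a product only if $\theta'^D=\theta^D$. As $D$ is odd, $\theta'=\theta$ and $x'=0$. By Theorem 4, the decomposition is unique. ∎

### 4.2 Parameters versus statistics

**Lemma 6.** *$\operatorname{dist}(\mathcal M,\mathcal M_s)\ge s/5$ and $d_{\rm TV}(\mathcal M,\mathcal M_s)\le(s/5)^D$.*

*Proof.* Let $q=q_{j^*}$, and let $y$ be the factor it replaces. In $\mathcal M_s$ the factor $q$ has become $q-sy$, so the corresponding entry has grown by
$$\frac{s|y|}{|q|-s|y|}\Big(\frac{q(1)}{|q|}-\frac{y(1)}{|y|}\Big)\ge\frac{s}{1.1}(0.74-0.51)\ge\frac s5.$$
This entry was the largest in its row of $\mathbf m$. The row maximum does not depend on the labeling, so the first claim follows.

Let $P=\sum_jp_j$ and $P'=\sum_jp'_j$. By (1) and Lemma 2,
$$P'-P=\pm\theta^D\,\mathsf{bba}\otimes\bigotimes_{i\text{ non-gate}}y_{\mathsf O,i}.$$
This has $\ell_1$ norm at most $2|\theta|^D$. Since $|P|\ge k$,
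$$d_{\rm TV}(\mathcal M,\mathcal M_s)=\frac12\Big\|\frac{P'}{|P'|}-\frac P{|P|}\Big\|_1\le\frac{\|P'-P\|_1}{|P|}\le|\theta|^D.$$
Finally, $|\theta|=s/|\kappa_{r^*}|\le s/5$. ∎

*Proof of Theorem 1(i), (ii).* The function $s\mapsto\operatorname{dist}(\mathcal M,\mathcal M_s)$ is continuous, vanishes at $0$, and is at least $\eta$ at $s=5\eta\le1/8$. Choose $s\le5\eta$ at which it equals $\eta$, and let $\mathcal M'=\mathcal M_s$. Lemmas 3, 5 and 6 give (i).

An estimator as in (ii) distinguishes $\mathcal M$ from $\mathcal M'$ with advantage $1/3$. With $N$ samples the advantage is at most $N\eta^D$. Also, the exact moments of $\mathcal M$ are a valid input of accuracy $\eta^D$ for both sources. ∎

*Remark.* By Theorem 4, the matrix of multilinear moments indexed by subsets of $S$ and subsets of $T$ has rank $k$. This is the rank condition behind the synthetic bits of [GMRS21]. If one more separated bit is appended to $\mathcal M$, its conditional probabilities become the simple eigenvalues of an observable matrix. The methods of [GMRS21, GJMRS24] then recover the source with error linear in $\varepsilon$ as $\varepsilon\to0$. Our source is thus one bit away from having exponent $1$.

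### 4.3 Applying a general upper bound

**Theorem 7** (Theorem 1 of [JPT13]). *Let $K$ be a compact connected component of a set in $\mathbb R^\nu$, $\nu\ge2$, defined by $m$ polynomial equations and weak inequalities, and let $f$ be a polynomial. Suppose that all these polynomials have degree at most an even number $d$, and integer coefficients of absolute value at most $A$. If $\min_Kf\ne0$, then*
$$\big|\min_Kf\big|\ge\big(2^{4-\nu/2}\max\{A,2\nu+2m\}\,d^\nu\big)^{-\nu2^\nu d^\nu}.$$

*Proof of Theorem 1(iii).* Let $t=\lceil1/\eta\rceil$. For each relabeling, some parameter of $\mathcal M'$ lies at least $1/t$ above, or at least $1/t$ below, the corresponding parameter of $\mathcal M$. Fix one such linear inequality for each relabeling, and let $K$ be the polytope of sources that satisfy all of them.

Then $K$ contains $\mathcal M'$ and no relabeling of $\mathcal M$. It lies in dimension $\nu=(n+1)k$. It is defined by $\sum_j\pi_j=1$ and by two bounds on each variable, with integer coefficients at most $2tQ$.

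Let $f$ be $Q^{2n+2}$ times the squared Euclidean distance between the distribution of a variable source and that of $\mathcal M$. This polynomial has degree $2n+2$ and integer coefficients at most $2^n(k2^n+1)^2Q^{2n+2}$. It is positive on $K$ by identifiability. Apply Theorem 7, and use $f(\mathcal M')\le4Q^{2n+2}d_{\rm TV}(\mathcal M,\mathcal M')^2$. ∎

## 5 The core rigidity theorem

We now prove Theorem 4. Fix an admissible configuration and a half $Y\in\{S,T\}$. Let $d=|Y|-3$, and let $\Phi=\Phi_B$, where $B$ is the set of all $d$ address bits of $Y$. By (A4), this set is complete.

A tensor on $Y$ is *located at* $z\in Z$ if it has the form $y\otimes\Phi(z)$, where $y$ is any tensor on the active bits. Thus $p_j^Y$ is located at $z_j$, and $\gamma_e^Y(z)$ is located at $z$ for $z\in Z_e$. Distinct addresses are not parallel, so by completeness a nonzero tensor is located at no more than one address.

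Completeness also supplies many linear functionals. If $\Psi(y,z)$ is linear in $y$ and is a form of degree $d$ in $z$, then some linear functional takes $y\otimes\Phi(z)$ to $\Psi(y,z)$ for all $y$ and all $z\in Z$. We call it the *probe* $\Psi$.

Call a component *$Y$-mobile* if its displaced bit lies in $Y$, or if it is a vertex component and $Y=S$. Otherwise call it *$Y$-fixed*. Every component is mobile in exactly one half. We omit the prefix when $Y$ is clear.

**Observation 8.** *(a) For any set $B$ of bits, the entries of $\gamma_e^B$ span all forms of degree $|B|$ on $Z_e$. Hence the values of $\gamma_e^B$ at any $|B|+1$ pairwise non-parallel points are linearly independent, and span all its values.*

*(b) Exactly $|Y|+1$ of the $Y$-fixed components have their address in $Z_e$. For each of them, $p_j^Y=\gamma_e^Y(z_j)$.*

Part (a) follows from (A1) and interpolation. For (b), the $S$-fixed components are the $|S|+1$ displaced in $T$. The $T$-fixed components are the $|T|-1$ displaced in $S$, together with the two vertices.

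**Product tensors in the span of one half.**

**Lemma 9.** *Every product tensor in the span of the $p_j^Y$ is located at some nonzero $z'\in Z$.*

*Proof.* Write the tensor as $y'\otimes t$, with $t$ a product tensor on the address bits. Applying to the active bits a functional that is nonzero on $y'$ shows that $t=\sum_j\beta_j\Phi(z_j)$ for some scalars $\beta_j$. Put $\Xi=\sum_j\beta_jz_j^{\otimes d}$. Then $t=(\bigotimes_iF_i)\Xi$, so $\Xi\ne0$.

For each of the two complete sets $B$ in (A4), some linear map takes $\Phi_B(z)$ to $z^{\otimes|B|}$ for all $z\in Z$. The tensor product of these two maps takes $t$ to $\Xi$. So $\Xi=\Xi_1\otimes\Xi_2$.

A symmetric tensor that factors in this way is a multiple of a pure power. To see this, view the tensors as multilinear forms, and pick $o$ with $\Xi(o,\dots,o)\ne0$. Rescale so that $\Xi_1$ and $\Xi_2$ both equal $1$ at $(o,\dots,o)$, and let $z'$ be the linear form $u\mapsto\Xi(u,o,\dots,o)$. Exchanging an argument $u$ of $\Xi_1$ with an argument of $\Xi_2(o,\dots,o)$ gives
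$$\Xi_1(\dots,u,\dots)=z'(u)\,\Xi_1(\dots,o,\dots).$$
Repeating this, and arguing likewise for $\Xi_2$, gives $\Xi=z'^{\otimes d}$.

An entry of $\Xi$ vanishes unless its set of indices is a single vertex or an edge. Since $d\ge3$, the support of $z'$ is a vertex or an edge. Thus $z'\in Z$, and $t$ is a multiple of $\Phi(z')$. ∎

**Lemma 10.** *(a) Suppose that $\sum_jc_jp_j^Y$ is located at a nonzero $z'\in Z$. Then $c_j=0$ for every mobile $j$ whose address is not parallel to $z'$. If $z'$ is the address of a mobile component, then $\sum_{j\ \mathrm{fixed}}c_jp_j^Y$ is a combination of the tensors $\gamma_e^Y(z')$ with $z'\in Z_e$.*

*(b) The tensors $p_j^Y$ are linearly independent.*

*Proof.* For (a), rescale $z'$ so that it equals an address if it is parallel to one. Let $\Omega=\{\delta_v:v\in V\}\cup\{z'\}$.

*Step 1: mobile wire components.* Let $j$ be a mobile wire component on $e=vw$, with displaced bit $i$ and $z_j\ne z'$. At most $\lceil(|S|+1)/3\rceil\le d-3$ components on $e$ are displaced in bit $i$, counting $j$. So some product $f$ of $d-3$ linear forms is nonzero at $z_j$, but vanishes at $z'$ and at the addresses of the other such components.

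Let $i',i''$ be the other active bits of $Y$, and let $\lambda$ be a bilinear form that is nonzero on the factors of $p_j$ in these bits. Apply the probe
$$z_vz_w\,f(z)\,\det\big(\gamma_{e,i}(z),y_i\big)\,\lambda(y_{i'},y_{i''}).$$
The factor $z_vz_w$ kills all components except the wire components on $e$. Among these, the determinant kills those not displaced in bit $i$. The factor $f$ kills the remaining ones other than $j$, as well as every tensor located at $z'$. By (A2) the probe is nonzero on $p_j^Y$. Hence $c_j=0$.

*Step 2: fixed wire components.* For each edge $e=vw$, define a functional on the forms of degree $|Y|$ on $Z_e$ by
$$\Lambda_e(\varphi)=\sum_j c_j\,\varphi(z_j),$$
where the sum is over the fixed wire components on $e$. These components contribute $\Lambda_e(\gamma_e^Y)$ to our tensor, with $\Lambda_e$ applied entrywise. By Step 1, every other nonzero term is a fixed wire component on another edge or is located in $\Omega$.

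Let $\omega$ be a nonzero form in $z_v,z_w$, of degree $|\Omega\cap Z_e|\in\{2,3\}$, that vanishes on $\Omega\cap Z_e$. It is divisible by $z_vz_w$, so it vanishes on all of $\Omega$ and on $Z\setminus Z_e$. Apply the probes $\lambda(y)\,\omega(z)f(z)$, where $\lambda$ is any linear functional and $f$ is any form of degree $d-\deg\omega$.

By Observation 8(a), $\lambda$ applied to the active part of $\gamma_e$ gives an arbitrary cubic form on $Z_e$. So $\Lambda_e$ annihilates all multiples of $\omega$ of degree $|Y|$, that is, all such forms vanishing on $\Omega\cap Z_e$. Therefore
$$\Lambda_e(\varphi)=\sum_{z\in\Omega\cap Z_e}\alpha_{e,z}\,\varphi(z)\tag{3}$$
for some scalars $\alpha_{e,z}$. We may thus replace the contribution $\Lambda_e(\gamma_e^Y)$ by $\sum_z\alpha_{e,z}\gamma_e^Y(z)$.

*Step 3: vertex components.* Now every term is located in $\Omega$. The tensors $\Phi(z)$, $z\in\Omega$, are linearly independent: if $z'$ has support $\{v,w\}$, the form $z_vz_w^{d-1}$ isolates it, and the forms $z_v^d$ then separate the rest. So for each $\delta_v\ne z'$, the terms located at $\delta_v$ sum to zero. When $Y=S$ this reads
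$$c_vh_v+\sum_{e\ni v}\alpha_{e,\delta_v}\,g_{e,v}=0,$$
and by (A3) all these coefficients vanish. This completes the first claim of (a). The second follows because only the terms located at $z'$ remain.

For (b), suppose that $\sum_jc_jp_j^Y=0$, and run the three steps with no point $z'$. All mobile coefficients vanish. If $Y=S$, so do all the $\alpha_{e,z}$, and (3) is a linear relation among evaluations at $|S|+1$ points. If $Y=T$, then (3) is a relation among evaluations at $(|T|-1)+2$ points. Evaluations at $|Y|+1$ pairwise non-parallel points are independent on forms of degree $|Y|$. So in both cases all wire coefficients and all $\alpha_{e,z}$ vanish. Step 3 then gives $c_v=0$ for every $v$. ∎

Lemmas 9 and 10 together give the following.

**Corollary 11.** *Let $a=\sum_jc_jp_j^Y$ be a product tensor, and suppose that $c_j\ne0$ for a $Y$-mobile $j$. Then $a$ is located at $z_j$, all its other mobile coefficients vanish, and $a-c_jp_j^Y$ is a combination of the tensors $\gamma_e^Y(z_j)$ with $z_j\in Z_e$.*

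**Matching the two halves.**

*Proof of Theorem 4.* The independence statement is Lemma 10(b). It shows that $P=\sum_jp_j^S\otimes p_j^T$, viewed as a matrix, has rank $k$. Let $P=\sum_\ell a_\ell^S\otimes a_\ell^T$ be a decomposition into at most $k$ product tensors. Then it has exactly $k$ terms, and for each half $Y$ the $a_\ell^Y$ form a basis of the span of the $p_j^Y$. Write
$$a_\ell^Y=\sum_jc^Y_{j\ell}\,p_j^Y.$$

For a component $j$, let $Y$ be the half in which it is mobile and $\bar Y$ the other half. Put $I_j=\{\ell:c^Y_{j\ell}\ne0\}$. Comparing the coefficients of $p_j^Y$ in the two decompositions gives
$$p_j^{\bar Y}=\sum_{\ell\in I_j}c^Y_{j\ell}\,a_\ell^{\bar Y}.\tag{4}$$
In particular $I_j\ne\emptyset$. By Corollary 11, each $\ell$ belongs to at most two of the sets $I_j$, one for each half. Call $\ell$ *shared* if it belongs to two.

We claim that if all members of $I_j$ are shared, then $|I_j|\ge3$. In this case each term on the right of (4) has exactly one nonzero $\bar Y$-mobile coefficient, while the left side has none. So there are at least two terms. If there were exactly two, their mobile coefficients would cancel, and so would belong to the same component $j'\ne j$. Both terms would then be located at $z_{j'}$, by Corollary 11. But their sum $p_j^{\bar Y}$ is nonzero and located at $z_j$. This proves the claim.

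Let each $\ell$ divide one unit of charge equally among the sets that contain it. A set with an unshared member receives at least $1$, with equality only if it has no other member. Any other set receives at least $3/2$, by the claim. There are $k$ sets and at most $k$ units. Hence every $I_j$ consists of a single unshared index, and we may relabel so that $I_j=\{j\}$.

Now (4) says that $p_j^{\bar Y}=c^Y_{jj}a_j^{\bar Y}$. Also $p_j^{\bar Y}=\gamma_e^{\bar Y}(z_j)$ whenever $z_j\in Z_e$, by Observation 8(b). Applying Corollary 11 to $a_j^Y$, we get
$$a_j^S\otimes a_j^T=p_j+\sum_{(e,r):\ z_{e,r}=z_j}\beta_{e,r}\,\gamma_e(z_j)$$
for some scalars $\beta_{e,r}$. Summing over $j$ gives $\sum_{e,r}\beta_{e,r}\gamma_e(z_{e,r})=0$.

By Observation 8, all values of $\gamma_e^S$ lie in the span of the $p_j^S$ for the $S$-fixed components $j$ on $e$. These spans form a direct sum over the edges, so the relation holds on each edge separately. On one edge, any $n+1$ of the $n+2$ tensors $\gamma_e(z_{e,r})$ are independent. The relation is therefore a multiple of (1), say $\beta_{e,r}=\kappa_rx_e$.

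Thus the decomposition is $(p_j(x))_j$. Its vertex components are product tensors, so $x$ satisfies all vertices. ∎

## Appendix A. Complete sets of address bits

**Lemma 12.** *For every $d\ge80(\lceil\lg k\rceil+1)$, a set of $d$ address bits is complete for some choice of the real vectors $y_{v,i}$.*

*Proof.* Let $R_t$ be the space of forms of degree $t$ restricted to $Z$. It has a basis consisting of the $z_v^t$ and the $z_v^az_w^{t-a}$ with $vw\in E$ and $0<a<t$. Each address bit contributes a *pencil* $\langle f,f'\rangle\subseteq R_1$, the span of the two coordinates of $F_iz$. Define the product of spaces of forms to be the span of the products of their members. We need $d$ pencils whose product is $R_d$.

Call a pencil *proper* if it does not vanish identically at any $\delta_v$, and its restriction to every $Z_e$ is two-dimensional. For a proper pencil,
$$\langle f,f'\rangle R_t=R_{t+1}\qquad(t\ge2).\tag{5}$$
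This is a form of the classical base-point-free pencil trick. Multiplying the pencil by the mixed monomials of an edge gives all mixed monomials of that edge in the next degree. Modulo these, multiplying it by $z_v^t$ gives $z_v^{t+1}$.

Number the vertices $1,\dots,|V|$, and put $\sigma=\sum_vz_v$ and $\tau=\sum_vv\,z_v$. Give the vertices distinct binary labels of length $b=\lceil\lg k\rceil$. Color them greedily with $10$ colors so that distinct vertices within distance two have different colors.

For a color $\chi$, let $\phi_\chi$ be the sum of $z_v$ over that color. For $1\le i\le b$, let $\phi_{\chi,i}$ be the sum of $z_w$ over the closed neighborhoods of those vertices of color $\chi$ whose $i$th digit is $1$. These are $\mu=10(b+1)$ forms with coefficients in $\{0,1\}$.

If $v$ has color $\chi$, then on $Z$ the product $z_v\phi_{\chi,i}$ equals $z_v\sigma$ or $0$, according as the $i$th digit of $v$ is $1$ or $0$. Multiply $\phi_\chi$, for each $i$, by $\phi_{\chi,i}$ or by $\sigma-\phi_{\chi,i}$ according to the digits of $v$. The result is $z_v\sigma^b$. Hence the product of the $\mu$ pencils $\langle\sigma,\phi\rangle$ contains $\sigma^{\mu-1}R_1$.

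These pencils need not be proper. However, $\langle\sigma,\tau\rangle$ and $\langle\sigma,\phi+2\tau\rangle$ are proper, since their second forms have pairwise distinct coefficients. Their product contains $\sigma\langle\sigma,\phi\rangle$. So the product of some $2\mu$ proper pencils contains $\sigma^{2\mu-1}R_1$. Using each of them twice, we obtain a product $W_1$ of $4\mu$ proper pencils that contains $\sigma^{4\mu-2}R_2$.

The substitution $z_v\mapsto v\,z_v$ preserves $Z$ and properness. It gives a second such product, $W_2\supseteq\tau^{4\mu-2}R_2$. By (5),
$$W_1W_2\supseteq\sigma^{4\mu-2}R_{4\mu+2}+\tau^{4\mu-2}R_{4\mu+2}\supseteq\langle\sigma,\tau\rangle^{8\mu-2}R_2=R_{8\mu}.$$
This proves the lemma for $d=8\mu=80(b+1)$. For larger $d$, append copies of $\langle\sigma,\tau\rangle$ and use (5). ∎
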